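# A Short Proof of the Recovery Guarantee for Accelerated Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated iterative hard thresholding (AIHT) follows each thresholded gradient step with an arbitrary update that keeps the estimate $k$-sparse and does not increase the residual. Blumensath proved that it recovers approximately sparse signals from noisy measurements when the step-size $\mu$ and the restricted isometry constants satisfy $\beta_{2k}\le\mu^{-1}<1.5\alpha_{2k}$. This letter gives a short, self-contained proof of that theorem, with the same iteration count and with an error constant no larger than the one derived in the original proof. The argument consists of one comparison of surrogate values, the fixed point of a scalar map, and one thresholding of a dual vector. It also yields linear convergence, up to a noise term, on the wider range $\beta_{2k}\le\mu^{-1}<2\alpha_{2k}$, a range already known without acceleration.

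**Index Terms**

Compressed Sensing, Iterative Hard Thresholding, Restricted Isometry Property.

## 1. Introduction

In Compressed Sensing, a signal $\mathbf x\in\mathbb R^N$ is to be estimated from the measurements

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e\in\mathbb R^M, \tag{1}$$

where the matrix $\mathbf\Phi$ is known and the noise $\mathbf e$ is not. This can succeed with $M$ far below $N$ if $\mathbf x$ is close to a $k$-sparse vector, meaning one with at most $k$ non-zero entries. Iterative Hard Thresholding (IHT) [1], [2] searches for such a vector by repeating

$$\mathbf x^{n+1}=H_k\big(\mathbf x^n+\mu\mathbf\Phi^T(\mathbf y-\mathbf\Phi\mathbf x^n)\big). \tag{2}$$

Here $1\le k\le N$, and $H_k$ retains $k$ entries of largest magnitude and zeroes the rest, with ties broken arbitrarily. Thus $H_k(\mathbf p)$ is a $k$-sparse vector nearest to $\mathbf p$.

Garg and Khandekar [3] analysed (2) through its residual, under a restricted isometry condition of order $2k$. Sra [4] observed that their noiseless argument needs only $\beta_{2k}<2\alpha_{2k}$, in the notation of Section 3. Blumensath [5] carried the approach over to unions of subspaces, with noise and model error, under $\beta_{2k}<1.5\alpha_{2k}$. Golbabaee and Davies [6] later relaxed this to $\beta_{2k}<2\alpha_{2k}$, with a faster rate and a different noise constant.

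In practice, IHT can be made faster by refining each estimate, for example by over-relaxation as in Qiu and Dogandzic [7] or by least squares on the current support as in Foucart [8]. Blumensath [9, Theorem 1] gave one recovery guarantee for a whole class of such refinements. Its proof combines a ten-step residual calculation, an error recursion taken from [5], and a lemma of Needell and Tropp [10] for signals that are not exactly sparse.

This letter proves that guarantee directly, without appeal to any of these results. The main simplification is to leave the error recursion unsquared. It is then a scalar contraction with an explicit fixed point, so there are no noise terms to accumulate. The residual calculation is replaced by two evaluations of the surrogate function of [11] and [1], and the lemma from [10] by a three-line duality argument. Section 4 sets out what is inherited from earlier work.

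## 2. The accelerated IHT algorithm

We use the definition of [9]. Starting from $\mathbf x^0=\mathbf 0$, an AIHT algorithm computes

$$\widetilde{\mathbf x}^{n+1}=H_k\big(\mathbf x^n+\mu\mathbf\Phi^T(\mathbf y-\mathbf\Phi\mathbf x^n)\big) \tag{3}$$

and then selects any $k$-sparse vector $\mathbf x^{n+1}$ with

$$\|\mathbf y-\mathbf\Phi\mathbf x^{n+1}\|_2\le\|\mathbf y-\mathbf\Phi\widetilde{\mathbf x}^{n+1}\|_2. \tag{4}$$

Nothing else is assumed about this selection. In particular, $\mathbf x^{n+1}$ may have a different support from $\widetilde{\mathbf x}^{n+1}$ and may lie farther from $\mathbf x$.

## 3. Theoretical analysis of AIHT

The matrix $\mathbf\Phi$ has the Restricted Isometry Property (RIP) with constants $\alpha=\alpha_{2k}>0$ and $\beta=\beta_{2k}$ if

$$\alpha\|\mathbf v\|_2^2\le\|\mathbf\Phi\mathbf v\|_2^2\le\beta\|\mathbf v\|_2^2\qquad\text{for all $2k$-sparse }\mathbf v. \tag{5}$$

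Let $\mathbf x_k=H_k(\mathbf x)$ be a best $k$-term approximation of $\mathbf x$, and put

$$\widetilde{\mathbf e}=\mathbf y-\mathbf\Phi\mathbf x_k=\mathbf\Phi(\mathbf x-\mathbf x_k)+\mathbf e,\qquad \gamma=\frac1{\mu\alpha}-1 .$$

**Theorem 1:** *Let $\mathbf x$ and $\mathbf e$ in (1) be arbitrary, and let $\mathbf\Phi$ satisfy (5) with $\beta\le\mu^{-1}<2\alpha$, so that $0\le\gamma<1$. Then every AIHT algorithm satisfies*

$$\|\mathbf x_k-\mathbf x^n\|_2\le\gamma^{n/2}\|\mathbf x_k\|_2+\frac{2\|\widetilde{\mathbf e}\|_2}{(1-\gamma)\sqrt\alpha}\qquad(n\ge0). \tag{6}$$

*If moreover $\mu^{-1}<1.5\alpha$, then at every iteration $n\ge n^\star$, where*

$$n^\star=\left\lceil 2\,\frac{\log(\|\widetilde{\mathbf e}\|_2/\|\mathbf x_k\|_2)}{\log(2/(\mu\alpha)-2)}\right\rceil, \tag{7}$$

*we have*

$$\|\mathbf x-\mathbf x^{n}\|_2\le(1+c\sqrt\beta)\|\mathbf x-\mathbf x_k\|_2+c\sqrt\beta\,\frac{\|\mathbf x-\mathbf x_k\|_1}{\sqrt k}+c\|\mathbf e\|_2 \tag{8}$$

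*with*

$$c=\frac{2}{(1-\gamma)\sqrt\alpha}+1\ \le\ \sqrt{\frac4{3\alpha-2/\mu}}+1. \tag{9}$$

The second assertion is [9, Theorem 1] with one misprint corrected. The statement there has $3\alpha-2\mu$ in place of $3\alpha-2/\mu$. The latter is what the last display of the proof in [9] contains, whereas the former can be negative under the hypotheses (take $\mathbf\Phi=\frac12\mathbf I$ and $\mu=3$). We prove the corrected form.

For integers $n\ge0$, the condition $n\ge n^\star$ is equivalent to

$$(2\gamma)^{n/2}\|\mathbf x_k\|_2\le\|\widetilde{\mathbf e}\|_2. \tag{10}$$

We also take (10), with $0^0=1$, as its meaning when a logarithm in (7) is undefined. If $\widetilde{\mathbf e}=\mathbf 0$, there may be no such $n$, and (6) then gives linear convergence to $\mathbf x_k$.

*Proof:* Write $d_n=\|\mathbf x_k-\mathbf x^n\|_2$.

*Step 1: one iteration.* Let $\mathbf r=\mathbf y-\mathbf\Phi\mathbf x^n$, and consider the surrogate

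$$Q(\mathbf v)=\|\mathbf y-\mathbf\Phi\mathbf v\|_2^2+\Big[\mu^{-1}\|\mathbf v-\mathbf x^n\|_2^2-\|\mathbf\Phi(\mathbf v-\mathbf x^n)\|_2^2\Big].$$

Expanding $\mathbf y-\mathbf\Phi\mathbf v=\mathbf r-\mathbf\Phi(\mathbf v-\mathbf x^n)$ gives

$$Q(\mathbf v)=\mu^{-1}\|\mathbf v-(\mathbf x^n+\mu\mathbf\Phi^T\mathbf r)\|_2^2+\|\mathbf r\|_2^2-\mu\|\mathbf\Phi^T\mathbf r\|_2^2,$$

so $\widetilde{\mathbf x}^{n+1}$ minimises $Q$ over $k$-sparse $\mathbf v$. For such $\mathbf v$, the RIP and $\beta\le\mu^{-1}$ place the square bracket between $0$ and $\gamma\alpha\|\mathbf v-\mathbf x^n\|_2^2$. Together with (4), this yields

$$\|\mathbf y-\mathbf\Phi\mathbf x^{n+1}\|_2^2\le Q(\widetilde{\mathbf x}^{n+1})\le Q(\mathbf x_k)\le\|\widetilde{\mathbf e}\|_2^2+\gamma\alpha d_n^2. \tag{11}$$

*Step 2: the fixed point.* By the RIP and the triangle inequality, $\sqrt\alpha\,d_{n+1}\le\|\widetilde{\mathbf e}\|_2+\|\mathbf y-\mathbf\Phi\mathbf x^{n+1}\|_2$. With $\eta=\|\widetilde{\mathbf e}\|_2/\sqrt\alpha$, (11) therefore gives

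$$d_{n+1}\le F(d_n),\qquad F(d)=\eta+\sqrt{\eta^2+\gamma d^2}. \tag{12}$$

On $[0,\infty)$ the map $F$ is non-decreasing with slope at most $\sqrt\gamma$. It fixes $R=2\eta/(1-\gamma)$, because $R\ge\eta$ and $(R-\eta)^2=\eta^2+\gamma R^2$. Hence, for $s\ge0$,

$$d_n\le R+s\quad\Longrightarrow\quad d_{n+1}\le F(R+s)\le R+\sqrt\gamma\,s .$$

Since $d_0=\|\mathbf x_k\|_2$, induction proves (6).

*Step 3: the tail.* Let $\mathbf t=\mathbf x-\mathbf x_k$, and choose a unit vector $\mathbf w$ with $\langle\mathbf w,\mathbf\Phi\mathbf t\rangle=\|\mathbf\Phi\mathbf t\|_2$. Put $\mathbf g=\mathbf\Phi^T\mathbf w$ and $\mathbf h=H_k(\mathbf g)$. Then $\|\mathbf h\|_2^2=\langle\mathbf g,\mathbf h\rangle=\langle\mathbf w,\mathbf\Phi\mathbf h\rangle\le\sqrt\beta\|\mathbf h\|_2$, so $\|\mathbf h\|_2\le\sqrt\beta$. No discarded entry of $\mathbf g$ exceeds any of the $k$ retained ones in magnitude, so $\|\mathbf g-\mathbf h\|_\infty\le\sqrt{\beta/k}$. Thus

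$$\|\mathbf\Phi\mathbf t\|_2=\langle\mathbf h,\mathbf t\rangle+\langle\mathbf g-\mathbf h,\mathbf t\rangle\le\sqrt\beta\,\|\mathbf t\|_2+\sqrt{\beta/k}\,\|\mathbf t\|_1. \tag{13}$$

Now let $\mu^{-1}<1.5\alpha$ and $n\ge n^\star$. By (6) and (10), $d_n\le c\|\widetilde{\mathbf e}\|_2$. Therefore

$$\|\mathbf x-\mathbf x^n\|_2\le\|\mathbf t\|_2+c\|\mathbf\Phi\mathbf t\|_2+c\|\mathbf e\|_2,$$

and (13) gives (8). The inequality in (9) follows from $\alpha(1-\gamma)^2\ge\alpha(1-2\gamma)=3\alpha-2/\mu>0$. ∎

As in [9], the step-size may vary. If iteration $n$ uses $\mu_n$ with $\beta\le\mu_n^{-1}\le\mu^{-1}$, define $Q$ with $\mu_n$. The square bracket obeys the same two bounds, so the theorem holds unchanged.

## 4. Comparison with earlier proofs

The closest argument, and the only earlier proof of (7)–(9) for general AIHT that we know of, is that of [9] together with the parts of [5] and [10] that it invokes. Each step above replaces one of its components.

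*The residual bound.* The outer inequality in (11) is the one proved in [5] and [9], following [3]. In [9] it takes a chain of ten equalities and inequalities for the difference of successive residuals. Here it is read off from the minimising property of $Q$. This surrogate was used by Daubechies, Defrise and De Mol [11] and applied to hard thresholding by Blumensath and Davies [1]. Comparing its minimum with its value at a competitor is standard in the analysis of proximal gradient methods.

*The recursion.* The proof in [5] and [9] uses $(a+b)^2\le2a^2+2b^2$ to reach $d_{n+1}^2\le2\gamma d_n^2+4\eta^2$. It then sums a geometric series and splits a square root. Step 2 needs none of these three operations. The first of them is also the sole cause of the threshold $1.5\alpha$ and of the divergence of the original constant at that threshold. The constant $c$ in (9) stays below $1+4/\sqrt\alpha$ whenever $\mu^{-1}<1.5\alpha$.

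*The tail.* Inequality (13) is the estimate of Needell and Tropp that underlies [10, Lemma 6.1]. Its usual proof sorts a vector, cuts it into blocks of size $k$, bounds each block by its predecessor and sums over the blocks. On the dual side a single cut suffices. Separating the largest entries of a vector in this way is a classical device in interpolation between sequence norms (see, for example, [12]), and we claim no novelty for it.

Other short analyses of IHT prove different statements. Foucart's argument [13] bounds the distance from the thresholded vector to the signal, which an update satisfying (4) may increase. Liu and Barber [14, Theorem 1] bound the best objective value among the unaccelerated iterates.

The result nearest to (6) is that of Golbabaee and Davies [6, Theorem 1], stated for projected gradient descent. It has the same range of step-sizes and the same rate $\sqrt\gamma$. Its noise coefficient is $2\sqrt\beta/(\alpha(1-\sqrt\gamma))$, which is $(1+\sqrt\gamma)\sqrt{\beta/\alpha}$ times the coefficient in (6). That is too large to give (9). For $\alpha=1$ and $\beta=\mu^{-1}=5/4$ it equals $2\sqrt5\approx4.47$, while the right-hand side of (9) is $\sqrt8+1\approx3.83$ and our $c$ is $11/3$. We are not aware of an earlier statement of (6) with the present coefficient.

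## 5. Discussion and conclusion

The recovery guarantee for AIHT reduces to the scalar recursion (12), whose slope gives the rate and whose fixed point gives the noise level. The acceleration enters once, in the first inequality of (11).

Steps 1 and 2 use sparsity only through the nearest-point property of $H_k$ and the RIP for differences of sparse vectors. They therefore prove (6) for any closed model set containing $\mathbf 0$ whose differences satisfy (5), with $H_k$ replaced by a nearest-point map and the same condition $\beta\le\mu^{-1}<2\alpha$.

In that generality the noise coefficient cannot be reduced. Take the set $\{0,1\}\subset\mathbb R$, with $\Phi=1$, $\mu^{-1}=1+\gamma$, $x=1$ and $y=(1+\gamma)/2$. The gradient step from $0$ lands at $1/2$, so the iteration may remain at $0$ for ever, with error $1=2|\widetilde e|/(1-\gamma)$. We do not claim that the coefficient is optimal for sparse vectors, but any improvement must use more of their structure than these two properties.
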